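\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Closed-form gains and reduced-order LMIs for dynamic allocation with saturating actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the joint design of a dynamic allocator and a static anti-windup gain for over-actuated linear systems with saturating actuators and energy-bounded disturbances. For a known influence matrix, we show that one linear allocator, with closed-form gains and a sufficiently large scalar speed, matches every guarantee certified for any other allocator by a smooth function of quadratic growth and the generalized sector condition with a constant multiplier. The other allocator must reproduce the requested effort before saturation, but it may be nonlinear, of any order, and informed of the state and the disturbance. For quadratic certificates this gives necessary and sufficient linear matrix inequalities (LMIs) of reduced order. They are feasible whenever the earlier co-design conditions of Alves Lima and Tarbouriech are, with the same energy bounds. For a polytopic influence matrix, we give sufficient conditions that do at least as well in the optimization problem posed by those authors. Examples solved in closed form show that the improvement can be by an arbitrarily large factor.
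\end{abstract}

\section{Introduction}

When a plant has more actuators than independent inputs, the controller is usually designed for the net effort, and an allocator decides how this effort is shared \cite{JF13}. If the actuators saturate, the decision affects the energy that is spent, the basin of attraction, and the size of the disturbances that the loop can withstand.

Several tools are available for saturated loops. Static anti-windup gains can be computed from LMIs, possibly with an algebraic loop around the saturation \cite{MKM01}, and regional guarantees follow from the generalized sector condition \cite{GT05,TGGQ11}. Some algebraic loops are equivalent to quadratic programs \cite{SMS03}. They can be solved by fast dynamics \cite{AL22,BGRZ23}, and it is shown in \cite{BGRZ23} that a large enough gain preserves the guaranteed region of attraction. High-gain anti-windup is used in \cite{HDT20} to approximate projected gradient flows. Piecewise quadratic Lyapunov functions are studied in \cite{DHTZ09,PTZ22}; the anti-windup synthesis conditions of \cite{PTZ22} are bilinear.

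Dynamic allocators that act in the kernel of the influence matrix were developed in \cite{Z09}. Their co-design with anti-windup gains was cast as an LMI problem in \cite{AL21}. The closest work to ours is \cite{AT24}, which extends that co-design to disturbances (its Theorem~2) and to an uncertain influence matrix (its Theorem~3). These conditions are sufficient only, and convexity is obtained by imposing a structure on a slack variable. We show in Proposition~\ref{prop:compare} that the energy bounds they deliver also hold for the static weighted pseudo-inverse. They therefore cannot certify any benefit, in these bounds, from moving effort away from a saturated actuator.

We keep the allocator of \cite{AT24} and change the way its gains are chosen. The first three results below concern a known influence matrix, and all four require a scalar gain $k$ to be large enough.
\begin{enumerate}
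\item[i)] The gains $K_f=-kI$, $E_f=kN^\T(\gamma S^{-1}-W)$ match every \emph{sector certificate} (Definition~\ref{def:cert}) of every allocator that reproduces the requested effort before saturation (Theorem~\ref{th:univ}).
\item[ii)] The existence of a quadratic certificate for some such allocator is equivalent to LMIs that contain no allocator variable (Theorem~\ref{th:lmi}).
\item[iii)] The bilinear problem that \cite{AT24} approximates from inside is itself equivalent to LMIs. Each ellipsoid of \cite[Theorem~2]{AT24} is contained in one of ours, with the same energy bounds (Theorem~\ref{th:quad}).
\item[iv)] For polytopic uncertainty we give sufficient conditions (Theorem~\ref{th:robust}) and characterize their feasibility. They recover the energy bound of \cite[Theorem~3]{AT24} and the ellipsoid that is optimized there.
\end{enumerate}
Replacing an algebraic loop by fast dynamics is the idea of \cite{AL22,BGRZ23}, and we justify it by a standard composite Lyapunov function \cite{KKO86}. The contribution is to identify an optimal loop, to show that the allocator of \cite{AT24} solves it without additional states, and to derive exact conditions from this.

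Section~\ref{sec:pb} states the problem and Section~\ref{sec:prelim} collects the tools. The theorems are in Section~\ref{sec:main} and the optimization problems in Section~\ref{sec:optim}. Section~\ref{sec:ex} gives three examples with unbounded gaps, and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation.} We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $|v|_W^2=v^\T Wv$ and $\He\{A\}=A+A^\T$. The $j$th row of $G$ is $G_{(j)}$, the $i$th unit vector is $e_i$, and $\star$ marks a block given by symmetry. By convention $0^{-1}=\infty$.

\section{Problem formulation}\label{sec:pb}

\subsection{General view}

The controller requests an effort $y_c\in\R^{m_c}$, the allocator issues a command $y_f\in\R^{m_a}$, and the plant receives $u_p=M(\theta)u$, where $u=\sat(y_f)$. The $j$th component of $\sat$ clips its argument to $[-\bar u_j,\bar u_j]$, with $\bar u_j>0$. The deadzone is $\varphi(y)=\sat(y)-y$. Both maps are $1$-Lipschitz.

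\begin{assump}
The influence matrix is $M(\theta)=M_n+\sum_{i=1}^{n_\alpha}\theta_iM_i$, where the unknown $\theta$ lies in the unit simplex $\Theta$. The matrix $M_n$ has full row rank and $m_a>m_c$.
\end{assump}

The \emph{nominal case} is the one where all $M_i$ vanish; the subscript $\theta$ is then dropped. Unless stated otherwise, $\theta$ is constant.

\subsection{Plant and controller description}

The plant and the given controller are
\[
\begin{cases}\dot x_p=A_px_p+B_pu_p+B_ww,\\ y_p=C_px_p,\end{cases}\qquad
\begin{cases}\dot x_c=A_cx_c+B_cy_p+E_c\varphi(y_f),\\ y_c=C_cx_c+D_cy_p,\end{cases}
\]
where $E_c$ is to be designed. For given $R\succ0$ and $\sigma>0$, the disturbance $w\in\R^{n_w}$ belongs to $\mathcal W=\{w:\int_0^\infty|w|_R^2\,dt<\sigma^{-1}\}$. Put $\xi=(x_p,x_c)\in\R^{n_0}$ and
\[
A=\begin{bmatrix}A_p&0\\B_cC_p&A_c\end{bmatrix},\quad
B=\begin{bmatrix}B_p\\0\end{bmatrix},\quad
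B_1=\begin{bmatrix}B_w\\0\end{bmatrix},\quad
L=\begin{bmatrix}0\\I\end{bmatrix},\quad
C=\begin{bmatrix}D_cC_p&C_c\end{bmatrix}.
\]
Then $y_c=C\xi$ and $\dot\xi=\cD_\theta(\xi,u,\varphi(y_f),w)$, where
\[
\cD_\theta(\xi,u,\phi,w)=A\xi+BM(\theta)u+LE_c\phi+B_1w.
\]
Throughout, $\phi$ denotes a free vector standing for the value of the deadzone.

\subsection{Dynamic allocation function description}

Let the columns of $N\in\R^{m_a\times n_f}$ form a basis of $\ker M_n$, let $M^\dagger$ be the right pseudo-inverse of $M_n$, and let $W=\diag(\omega_j)\succ0$ weigh the actuators. The allocator of \cite{AL21,AT24} is
\begin{equation}\label{eq:alloc}
\dot x_f=K_fN^\T Wy_f+E_f\varphi(y_f),\qquad y_f=M^\dagger y_c+Nx_f .
\end{equation}
Define $H=N^\T WN$ and the weighted pseudo-inverse $M_W=W^{-1}M_n^\T(M_nW^{-1}M_n^\T)^{-1}$. We have
\begin{equation}\label{eq:proj}
N^\T WM_W=0,\qquad M_WM_n+NH^{-1}N^\T W=I,
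\end{equation}
where the second identity is checked on the complementary ranges of $N$ and $W^{-1}M_n^\T$.

We will compare \eqref{eq:alloc} with every \emph{admissible allocator}, by which we mean a system
\begin{equation}\label{eq:general}
\dot x_a=f_a(\xi,x_a,\phi,w),\qquad y_f=g_a(\xi,x_a,\phi,w),\qquad M_ng_a(\xi,x_a,\phi,w)\equiv C\xi,
\end{equation}
closed by $\phi=\varphi(y_f)$. The dimension of $x_a$ is arbitrary and may be zero. The maps may be nonlinear, and the dependence of $g_a$ on $\phi$ allows algebraic loops. The allocator \eqref{eq:alloc} is admissible.

\subsection{Closed-loop system and problem formulation}

The closed loop with \eqref{eq:alloc} has state $x=(\xi,x_f)$ and a globally Lipschitz right-hand side. Let $\gamma>0$ and $\mu\ge0$; the value $\mu=0$ is the global case.

\begin{defn}\label{def:storage}
A locally Lipschitz function $V$, with $c|x|^2\le V(x)\le c'|x|^2$ for some $c,c'>0$, is a \emph{$(\gamma,\mu)$-storage function} if there is $\delta>0$ such that every solution with square integrable $w$ satisfies
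\begin{equation}\label{eq:diss}
\dot V+\gamma^{-1}|u|_W^2-|w|_R^2\le-\delta|x|^2
\end{equation}
at almost every time at which $V<\mu^{-1}$. The closure of $\{V<\mu^{-1}\}$ is denoted by $\cE(V,\mu)$.
\end{defn}

The problem is to choose $E_c$, $K_f$, $E_f$ so that a storage function exists with $\cE(V,\mu)$ large and $\gamma$, $\mu$ small. The next definition describes the guarantees against which we measure the solution.

\begin{defn}\label{def:cert}
Consider the nominal case, an admissible allocator, $x=(\xi,x_a)$ and $S=\diag(s_j)\succ0$. A \emph{sector certificate with parameters $(E_c,S,\gamma,\mu)$} is a pair $(V,h)$ with the following properties, for some $c,c',\delta>0$. The function $V$ is $C^1$, with $V(0)=0$, $V(x)\ge c|x|^2$ and $|\nabla V(x)|\le c'|x|$. Whenever $V(x)<\mu^{-1}$, one has $|h_j(x)|\le\bar u_j$ for all $j$, and
\begin{equation}\label{eq:cert}
\nabla V(x)^\T\begin{bmatrix}\cD(\xi,u,\phi,w)\\ f_a(x,\phi,w)\end{bmatrix}
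+\gamma^{-1}|u|_W^2-|w|_R^2-2\phi^\T S^{-1}(u+h(x))\le-\delta|(x,\phi,w)|^2
\end{equation}
for all $\phi$ and $w$, where $u=g_a(x,\phi,w)+\phi$. The certificate is \emph{quadratic} if $V$ is a quadratic form and $h$ is linear. Its \emph{reduced function} is $V_0(\xi)=\min_{x_a}V(\xi,x_a)$.
\end{defn}

The set $\{V_0<\mu^{-1}\}$ is the projection of the certified region on the plant and controller states.

\section{Preliminary results}\label{sec:prelim}

\begin{lem}[Generalized sector condition \cite{GT05,TGGQ11}]\label{lem:sector}
If $S\succ0$ is diagonal and $|h_j|\le\bar u_j$ for all $j$, then $\varphi(y)^\T S^{-1}(\sat(y)+h)\le0$ for all $y$.
\end{lem}

Hence a sector certificate of \eqref{eq:alloc} is a storage function. The next lemma shows that a storage function gives the three conclusions of \cite[Theorem~2]{AT24}.

\begin{lem}\label{lem:cons}
Let $V$ be a $(\gamma,\mu)$-storage function and $x(0)\in\cE(V,\mu)$. Then:
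\begin{enumerate}
\item for $w=0$, the solution stays in $\cE(V,\mu)$ and $|x(t)|\le\sqrt{c'/c}\,e^{-\delta t/(2c')}|x(0)|$;
\item for $w\in\mathcal W$ and $V(x(0))+\sigma^{-1}\le\mu^{-1}$, the solution stays in $\cE(V,\mu)$;
\item in both cases, $\int_0^\infty|u|_W^2\,dt\le\gamma\big(V(x(0))+\int_0^\infty|w|_R^2\,dt\big)\le\gamma\mu^{-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose $V(x(0))+\int_0^\infty|w|_R^2\,dt<\mu^{-1}$. Integrating \eqref{eq:diss} shows that there is no first time at which $V=\mu^{-1}$. So \eqref{eq:diss} holds for almost all $t$, and the claims follow. The remaining case has $w=0$ and $x(0)$ a limit of points of $\{V<\mu^{-1}\}$. It follows by continuous dependence on $x(0)$ over finite horizons.
\end{proof}

We now recall the conditions of \cite{AT24}, written as quadratic forms after a Schur complement; our $J$ is the matrix $\bar J^\T$ of that paper. They provide gains, a diagonal $S\succ0$, matrices $J$, $\hat G$ and $\bar P(\theta)=\sum_i\theta_i\bar P_i\succ0$ such that:
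\begin{enumerate}
\item[(C1)] the first $n_0$ columns of $J$ lie in the subspace $\cK=\{x:N^\T Wy_f=0\}$;
\item[(C2)] for all $\theta\in\Theta$ and $(\alpha,\beta,\phi,w)\ne0$,
\[
2\alpha^\T\bar P(\theta)\beta+2(\alpha+\beta)^\T(\dot x-J\alpha)+\gamma^{-1}|u|_W^2-|w|_R^2-2\phi^\T S^{-1}(u+\hat G\beta)<0,
\]
where $x=J\beta$, $u=y_f+\phi$, and $\dot x$ is the closed-loop vector field with $\varphi(y_f)$ replaced by $\phi$;
\item[(C3)] $(\hat G_{(j)}\beta)^2\le\mu\bar u_j^2\,\beta^\T\bar P(\theta)\beta$ for all $j,\beta,\theta$.
\end{enumerate}
Theorem~2 of \cite{AT24} is the nominal case with $0<\mu\le\sigma$, and Theorem~3 is the case $B_w=0$, $\mu=1$. Taking only $\alpha$ nonzero gives $\He\{J\}\succ0$. The Lyapunov matrix is $P(\theta)=J^{-\T}\bar P(\theta)J^{-1}$. In the nominal case, the choice $\alpha=J^{-1}\dot x$ shows that $(x^\T Px,\hat GJ^{-1}x)$ is a quadratic certificate. The region that is optimized in \cite{AT24} is the inner ellipsoid defined by a matrix $P_0\succ0$ with
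\begin{equation}\label{eq:P0}
\He\{J\}-\bar P(\theta)\succeq P_0^{-1}\quad\text{for all }\theta\in\Theta .
\end{equation}

Our conditions are built from the matrix
\[
\Phi_\theta(Q,Y,U,\bar G)=
\begin{bmatrix}
\He\{AQ+BM(\theta)Y\}&BM(\theta)U+LK_c-Y^\T-\bar G^\T&B_1&Y^\T W^{1/2}\\
\star&-\He\{U\}&0&U^\T W^{1/2}\\
\star&\star&-R&0\\
\star&\star&\star&-\gamma I
\end{bmatrix},
\]
which also depends on $K_c$ and $\gamma$, and from the inequalities
\begin{equation}\label{eq:incl}
\begin{bmatrix}Q&\bar G_{(j)}^\T\\ \star&\mu\bar u_j^2\end{bmatrix}\succeq0,\qquad j=1,\dots,m_a .
\end{equation}
We always take $Q\succ0$ and $S\succ0$ diagonal, and set $E_c=K_cS^{-1}$, $G=\bar GQ^{-1}$ and
\[
\cQ_\theta(\xi,u,\phi,w)=2\xi^\T Q^{-1}\cD_\theta(\xi,u,\phi,w)+\gamma^{-1}|u|_W^2-|w|_R^2-2\phi^\T S^{-1}(u+G\xi).
\]

\begin{lem}\label{lem:form}
One has $\Phi_\theta(Q,Y,U,\bar G)\prec0$ if and only if $\cQ_\theta(\xi,YQ^{-1}\xi+US^{-1}\phi,\phi,w)$ is negative definite in $(\xi,\phi,w)$. Condition \eqref{eq:incl} holds if and only if $|G_{(j)}\xi|\le\bar u_j$ for all $j$ whenever $\xi^\T Q^{-1}\xi<\mu^{-1}$.
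\end{lem}

\begin{proof}
The Schur complement of $-\gamma I$ in $\Phi_\theta$ is the matrix of this form in the variables $(Q^{-1}\xi,S^{-1}\phi,w)$. Both conditions in the second claim mean that $G_{(j)}QG_{(j)}^\T\le\mu\bar u_j^2$ for all $j$.
\end{proof}

The last tool is a two-time-scale argument of the type used in \cite{KKO86,BGRZ23}. Take $(K_f,E_f)=k(K_1,E_1)$ with $k>0$, and write \eqref{eq:alloc} as $\dot x_f=-kf(\xi,x_f)$. The map $f$ is globally Lipschitz. Suppose that for some $\nu>0$,
\begin{equation}\label{eq:mono}
(x_f-x_f')^\T\big(f(\xi,x_f)-f(\xi,x_f')\big)\ge\nu|x_f-x_f'|^2\quad\text{for all }\xi,x_f,x_f'.
\end{equation}
Then $x_f\mapsto x_f-tf(\xi,x_f)$ is a contraction for small $t>0$, so $f(\xi,\cdot)$ has a unique zero $\pi(\xi)$. Clearly $\pi(0)=0$. By \eqref{eq:mono},
\[
\nu|\pi(\xi)-\pi(\xi')|\le|f(\xi,\pi(\xi'))-f(\xi',\pi(\xi'))|,
\]
so $\pi$ has a global Lipschitz constant $\ell$. Put
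\[
y^*=M^\dagger C\xi+N\pi(\xi),\qquad u^*=\sat(y^*),\qquad\phi^*=\varphi(y^*).
\]

\begin{lem}\label{lem:transfer}
Assume \eqref{eq:mono}. Let $V_0(\cdot,\theta)$ be locally Lipschitz, and let $c,c',\delta>0$ be independent of $\theta$, with $c|\xi|^2\le V_0(\xi,\theta)\le c'|\xi|^2$. Suppose that whenever $V_0(\xi,\theta)<\mu^{-1}$ there is a vector $p$ such that $|p|\le c'|\xi|$, $V_0(\xi+v,\theta)\le V_0(\xi,\theta)+p^\T v+o(|v|)$, and
\begin{equation}\label{eq:reduced}
p^\T\cD_\theta(\xi,u^*,\phi^*,w)+\gamma^{-1}|u^*|_W^2-|w|_R^2\le-\delta(|\xi|^2+|w|^2)\quad\text{for all }w .
\end{equation}
Then there is $k^*>0$ such that, for all $k\ge k^*$ and $\theta\in\Theta$,
\begin{equation}\label{eq:Vk}
V_k(x)=V_0(\xi,\theta)+\frac{k^*}{k}\,|x_f-\pi(\xi)|^2
\end{equation}
is a $(\gamma,\mu)$-storage function. If $V_0$ does not depend on $\theta$, this also holds for every measurable $\theta(t)\in\Theta$.
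\end{lem}

\begin{proof}
Let $z=x_f-\pi(\xi)$ and $\rho^2=|\xi|^2+|w|^2$. The quantities $|\xi|^2+|z|^2$ and $|x|^2$ are equivalent, so $V_k$ has quadratic bounds. Along a solution, $V_0$ and $\pi(\xi)$ are absolutely continuous. At almost every time with $V_k<\mu^{-1}$ we have $\dot V_0\le p^\T\dot\xi$ and $|\frac{d}{dt}\pi(\xi)|\le\ell|\dot\xi|$.

Since $y_f-y^*=Nz$, both $|u-u^*|$ and $|\varphi(y_f)-\phi^*|$ are at most $|Nz|$. Moreover $|u|$, $|u^*|$ and $|\dot\xi|$ are bounded by a constant times $\rho+|z|$. By \eqref{eq:reduced} and \eqref{eq:mono}, there is therefore $a>0$, independent of $k$ and $\theta$, such that
\begin{align*}
\dot V_0+\gamma^{-1}|u|_W^2-|w|_R^2&\le-\delta\rho^2+a|z|(\rho+|z|),\\
\tfrac{d}{dt}|z|^2\le-2k\nu|z|^2+2\ell|z||\dot\xi|&\le-2k\nu|z|^2+a|z|(\rho+|z|).
\end{align*}
Take $k^*=(a+a^2/\delta+\delta/4)/\nu$. Multiply the second line by $k^*/k\le1$, add the first, and use $2a|z|\rho\le\delta\rho^2/2+2a^2|z|^2/\delta$. This gives
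\[
\dot V_k+\gamma^{-1}|u|_W^2-|w|_R^2\le-\tfrac\delta2(\rho^2+|z|^2).
\]
The estimates are pointwise in time and $\pi$ does not depend on $\theta$, which proves the last claim.
\end{proof}

\section{Main results}\label{sec:main}

We treat the nominal case first, since the conditions obtained there are also necessary. The robust design comes next and covers uncertainty and disturbances together.

\subsection{Design with external disturbances}

All three theorems of this subsection use the gains
\begin{equation}\label{eq:gains}
K_f=-kI,\qquad E_f=kN^\T(\gamma S^{-1}-W),
\end{equation}
for which the allocator \eqref{eq:alloc} becomes
\begin{equation}\label{eq:flow}
\dot x_f=-kN^\T\big(W\sat(y_f)-\gamma S^{-1}\varphi(y_f)\big).
\end{equation}

\begin{theorem}\label{th:univ}
In the nominal case, assume that some admissible allocator has a sector certificate with parameters $(E_c,S,\gamma,\mu)$ and reduced function $V_0$. Then there is $k^*>0$ such that the allocator \eqref{eq:alloc}, with the gains \eqref{eq:gains} and the same $E_c$, has the following properties.
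\begin{enumerate}
\item For every $k\ge k^*$, the function $V_k$ in \eqref{eq:Vk} is a $(\gamma,\mu)$-storage function, so Lemma~\ref{lem:cons} applies.
\item Every compact subset of $\{V_0<\mu^{-1}\}\times\R^{n_f}$ lies in $\cE(V_k,\mu)$ for all large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma~\ref{lem:transfer}. The $j$th component of $W\sat(y)-\gamma S^{-1}\varphi(y)$ is a continuous piecewise affine function of $y_j$, with slopes $\omega_j$ and $\gamma/s_j$. As $N$ has full column rank, \eqref{eq:mono} holds.

Let $(V,h)$ be the certificate and $c,c',\delta$ its constants. Fix $\xi$, choose a minimizer $x_a$ of $V(\xi,\cdot)$, and put $x=(\xi,x_a)$. Then $\nabla V(x)=(p,0)$ for some $p$, and
\[
c|x|^2\le V_0(\xi)\le V(\xi,0)\le\tfrac12c'|\xi|^2 .
\]
So $V_0$ has quadratic bounds, and $|x|$ and $|p|$ are at most a constant times $|\xi|$. The inequality
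\[
V_0(\xi+v)-V_0(\xi)\le V(\xi+v,x_a)-V(\xi,x_a)
\]
shows that $V_0$ is locally Lipschitz and that $V_0(\xi+v)\le V_0(\xi)+p^\T v+o(|v|)$.

Now suppose $V_0(\xi)<\mu^{-1}$. Evaluate \eqref{eq:cert} at this $x$ and at $\phi=\phi^*$, the deadzone value of our allocator at rest. The term containing $f_a$ vanishes. The vector $u=g_a(x,\phi^*,w)+\phi^*$ satisfies
\[
M_nu=C\xi+M_n\phi^*=M_nu^* .
\]
Hence $u=u^*+Nv$ for some $v$, and $\cD(\xi,u,\phi^*,w)=\cD(\xi,u^*,\phi^*,w)$. By \eqref{eq:flow}, $N^\T(Wu^*-\gamma S^{-1}\phi^*)=0$, so that
\[
\gamma^{-1}|u|_W^2-2\phi^{*\T}S^{-1}u=\gamma^{-1}|u^*|_W^2-2\phi^{*\T}S^{-1}u^*+\gamma^{-1}|Nv|_W^2 .
\]
Thus \eqref{eq:cert} remains true with $u$ replaced by $u^*$. Finally, $-2\phi^{*\T}S^{-1}(u^*+h(x))\ge0$ by Lemma~\ref{lem:sector}. This proves \eqref{eq:reduced} and item~1. Item~2 holds because $V_k\to V_0$ uniformly on compact sets.
\end{proof}

Only $E_c$, $S$, $\gamma$ and $k$ are needed to implement the design. For quadratic certificates, the first three can be found by convex programming.

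\begin{theorem}\label{th:lmi}
In the nominal case, fix $Q\succ0$ and $(E_c,S,\gamma,\mu)$, and put $K_c=E_cS$. The following statements are equivalent.
\begin{enumerate}
\item Some admissible allocator has a quadratic certificate with these parameters and reduced function $\xi^\T Q^{-1}\xi$.
\item There is $\bar G$ satisfying \eqref{eq:incl} and
\begin{equation}\label{eq:main}
\Phi\big(Q,\;M_WCQ,\;M_WM_nS+\gamma NH^{-1}N^\T,\;\bar G\big)\prec0 .
\end{equation}
\end{enumerate}
Conditions \eqref{eq:incl} and \eqref{eq:main} are LMIs in $(Q,\bar G,K_c,S,\gamma,\mu)$. When they hold, the conclusions of Theorem~\ref{th:univ} hold with $V_0=\xi^\T Q^{-1}\xi$.
\end{theorem}

\begin{proof}
Let $U^\circ=M_WM_nS+\gamma NH^{-1}N^\T$. The vectors $u$ with $M_nu=C\xi+M_n\phi$ are those of the form $M_W(C\xi+M_n\phi)+Nv$. On this affine set $\cD$ is constant, and by \eqref{eq:proj} the part of $\cQ$ that depends on $v$ is $\gamma^{-1}v^\T Hv-2\phi^\T S^{-1}Nv$. It is smallest at $v=\gamma H^{-1}N^\T S^{-1}\phi$. Therefore
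\begin{equation}\label{eq:min}
\min_{u:\,M_nu=C\xi+M_n\phi}\cQ(\xi,u,\phi,w)=\cQ\big(\xi,M_WC\xi+U^\circ S^{-1}\phi,\phi,w\big).
\end{equation}

Assume statement~1. The minimizer of $V(\xi,\cdot)$ is a linear function $x_a=F\xi$, at which $\nabla V=(2Q^{-1}\xi,0)$. Define $G\xi=h(\xi,F\xi)$. Lemma~\ref{lem:form} gives \eqref{eq:incl}. At $x=(\xi,F\xi)$, the left side of \eqref{eq:cert} equals $\cQ(\xi,u,\phi,w)$ for a vector $u$ that is feasible in \eqref{eq:min}. The quadratic form \eqref{eq:min} is thus negative on a punctured neighborhood of the origin, hence negative definite. Lemma~\ref{lem:form} gives \eqref{eq:main}.

Assume statement~2. Since $M_nU^\circ=M_nS$, the memoryless allocator $g_a=M_WC\xi+(U^\circ S^{-1}-I)\phi$ is admissible. By Lemma~\ref{lem:form}, it has the certificate $(\xi^\T Q^{-1}\xi,G\xi)$. The last claim follows from Theorem~\ref{th:univ}.
\end{proof}

The function $V_k$ is not quadratic in general. If a quadratic certificate is required for \eqref{eq:alloc} itself, as in \cite{AT24}, the problem is still convex, and the threshold on $k$ is explicit.

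\begin{theorem}\label{th:quad}
In the nominal case, fix $Q\succ0$ and $(E_c,S,\gamma,\mu)$, and put $K_c=E_cS$. The following statements are equivalent.
\begin{enumerate}
\item For some $K_f$ and $E_f$, the allocator \eqref{eq:alloc} has a quadratic certificate with these parameters and reduced function $\xi^\T Q^{-1}\xi$.
\item There are $\bar F$ and $\bar G$ satisfying \eqref{eq:incl} and
\begin{equation}\label{eq:quad}
\Phi\big(Q,\;M^\dagger CQ+N\bar F,\;S,\;\bar G\big)\prec0 .
\end{equation}
\end{enumerate}
Under statement~2, put $F=\bar FQ^{-1}$. For every $k>k_0$, with $k_0$ given in \eqref{eq:k0}, the gains \eqref{eq:gains} have the certificate $(\tilde V_k,G\xi)$, where
\[
\tilde V_k(x)=\xi^\T Q^{-1}\xi+\frac{1}{\gamma k}|x_f-F\xi|^2 .
\]
If $x^\T Px$ is the function of a certificate as in statement~1, then $\bar F$ can be chosen so that $\tilde V_k\le x^\T Px$ for all large $k$.
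\end{theorem}

\begin{proof}
Assume statement~1. With $P$ partitioned according to $(\xi,x_f)$ and $F=-P_{22}^{-1}P_{21}$,
\begin{equation}\label{eq:square}
x^\T Px=\xi^\T Q^{-1}\xi+|x_f-F\xi|_{P_{22}}^2 .
\end{equation}
Put $G\xi=h(\xi,F\xi)$. At $x_f=F\xi$, the left side of \eqref{eq:cert} equals $\cQ(\xi,\hat u,\phi,w)$ with $\hat u=(M^\dagger C+NF)\xi+\phi$. Lemma~\ref{lem:form} gives statement~2.

Assume statement~2, define $\hat u$ in the same way, and put $\zeta=(\xi,\phi,w)$. Write
\[
\cQ(\xi,\hat u,\phi,w)=-\zeta^\T\Delta\zeta,\qquad\cD(\xi,\hat u,\phi,w)=D\zeta ,
\]
so that $\Delta\succ0$. Let $z=x_f-F\xi$. Then $u=y_f+\phi=\hat u+Nz$ and $\cD(\xi,u,\phi,w)=D\zeta$. With the gains \eqref{eq:gains}, the second term of $\tilde V_k$ contributes
\[
-2\gamma^{-1}(Nz)^\T Wu+2\phi^\T S^{-1}Nz-\frac{2}{\gamma k}z^\T FD\zeta
\]
to the left side of \eqref{eq:cert}. Its middle term cancels the part of $-2\phi^\T S^{-1}u$ that contains $z$. Also $|u|_W^2-2(Nz)^\T Wu=|\hat u|_W^2-z^\T Hz$. The left side of \eqref{eq:cert} therefore equals
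\[
-\zeta^\T\Delta\zeta-\gamma^{-1}z^\T Hz-\frac{2}{\gamma k}z^\T FD\zeta .
\]
By a Schur complement, this is negative definite in $(\zeta,z)$ exactly when
\begin{equation}\label{eq:k0}
k>k_0:=\gamma^{-1/2}\big\|H^{-1/2}FD\Delta^{-1/2}\big\| .
\end{equation}
The bound on $G\xi$ follows from \eqref{eq:incl} and $\xi^\T Q^{-1}\xi\le\tilde V_k$. This proves statement~1. The last claim follows from \eqref{eq:square} once $\gamma kP_{22}\succeq I$.
\end{proof}

Every solution of \cite[Theorem~2]{AT24} satisfies statement~1 of Theorem~\ref{th:quad}. We therefore obtain the same $\gamma$, $\mu$ and $\sigma$ on an ellipsoid that contains the original one and has the same projection on $(x_p,x_c)$. In turn, \eqref{eq:quad} implies \eqref{eq:main}, by \eqref{eq:min}. Section~\ref{sec:ex} shows that each of these two steps can gain an arbitrarily large factor.

\begin{remark}
The matrix $F$ is never implemented. It plays the role of the ideal parameter in a Lyapunov proof of adaptive control. Restricting a certificate to the minimizer in the allocator state is the usual step for eliminating controller variables from an LMI \cite{GA94}.
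\end{remark}

\subsection{Robust design}

With uncertainty, a motion in $\ker M_n$ may act on the plant, and \eqref{eq:min} no longer applies. We therefore make the corresponding term a design variable $Z$.

\begin{theorem}\label{th:robust}
Assume that there are continuous functions $Q(\theta)\succ0$ and $\bar G(\theta)$, constant matrices $K_c$ and $Z\in\R^{n_f\times m_a}$, a diagonal $S\succ0$, and scalars $\gamma>0$, $\mu\ge0$ such that, for all $\theta\in\Theta$, \eqref{eq:incl} holds and
\begin{equation}\label{eq:robust}
\Phi_\theta\big(Q(\theta),\;M_WCQ(\theta),\;U,\;\bar G(\theta)\big)\prec0,\qquad U=S+NZ .
\end{equation}
Put $X=N^\T(S+U)^{-1}N$ and $V_0=\xi^\T Q(\theta)^{-1}\xi$. Then there is $k^*>0$ such that, for all $k\ge k^*$, the gains
\[
E_c=K_cS^{-1},\qquad K_f=-kXH^{-1},\qquad E_f=kXZS^{-1}
\]
have the following properties.
\begin{enumerate}
\item For every constant $\theta\in\Theta$, the function $V_k$ in \eqref{eq:Vk} is a $(\gamma,\mu)$-storage function.
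\item If $Q$ is constant, the same is true for every measurable $\theta(t)\in\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The second diagonal block of \eqref{eq:robust} gives $\He\{U\}\succ0$. Hence $S+U$, its inverse and $X$ all have positive definite symmetric parts, and $X$ is invertible. Here
\[
f(\xi,x_f)=X\big(H^{-1}N^\T Wy_f-ZS^{-1}\varphi(y_f)\big).
\]
To prove \eqref{eq:mono}, take $x_f,x_f'$ with outputs $y_f,y_f'$ for the same $\xi$, and put
\[
v=x_f-x_f',\qquad\psi=S^{-1}\big(\varphi(y_f)-\varphi(y_f')\big),\qquad b=(S+U)^{-1}N(v-Z\psi).
\]
Then $f(\xi,x_f)-f(\xi,x_f')=N^\T b$ and $Nv=U(b+\psi)+S(b-\psi)$. Each component of $\sat$ is nondecreasing and each component of $\varphi$ is nonincreasing, so $\psi^\T(S\psi+Nv)\le0$. It follows that
\[
v^\T N^\T b\ge(b+\psi)^\T Nv+\psi^\T S\psi=(b+\psi)^\T U(b+\psi)+b^\T Sb .
\]
The right side is positive definite in $(b,\psi)$, and $|v|$ is at most a constant times $|(b,\psi)|$. This proves \eqref{eq:mono}.

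At the zero of $f$ we have $H^{-1}N^\T Wy^*=ZS^{-1}\phi^*$. By \eqref{eq:proj}, $y^*=M_WC\xi+NZS^{-1}\phi^*$, and so $u^*=M_WC\xi+US^{-1}\phi^*$. By Lemma~\ref{lem:form} and the compactness of $\Theta$, there is $\delta>0$ with
\[
\cQ_\theta(\xi,u^*,\phi^*,w)\le-\delta(|\xi|^2+|w|^2)\quad\text{for all }\theta,\xi,w .
\]
When $V_0<\mu^{-1}$, the last term of $\cQ_\theta$ is nonnegative by \eqref{eq:incl} and Lemma~\ref{lem:sector}. Thus \eqref{eq:reduced} holds with $p=2Q(\theta)^{-1}\xi$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

The conditions of \cite{AT24} imply the special case $Z=0$.

\begin{prop}\label{prop:compare}
Assume (C1)--(C3), and let $J_1$ and $\bar P_1(\theta)$ be the leading $n_0\times n_0$ blocks of $J$ and $\bar P(\theta)$. Then:
\begin{enumerate}
\item the hypotheses of Theorem~\ref{th:robust} hold with $Q(\theta)=J_1\bar P_1(\theta)^{-1}J_1^\T$, $Z=0$, and the same $E_c,S,\gamma,\mu$;
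\item $\xi^\T Q(\theta)^{-1}\xi=x^\T P(\theta)x$ on $\cK$, and under \eqref{eq:P0}, $\xi^\T Q(\theta)^{-1}\xi\le x^\T P_0x$ for all $x$;
\item after an arbitrarily small increase of $Q$, for all large $k$ and all $\theta$, one has $V_k\le x^\T P(\theta)x$ on $\cK$ and, under \eqref{eq:P0}, $V_k\le x^\T P_0x$ for all $x$.
\end{enumerate}
\end{prop}

\begin{proof}
Since $\He\{J\}\succ0$, the block $J_1$ is invertible. The subspace $\cK$ has dimension $n_0$, so it is spanned by the first $n_0$ columns of $J$. On $\cK$, \eqref{eq:proj} gives $y_f=M_WC\xi$.

Given $(\xi,\phi,w)\neq0$, put $u=M_WC\xi+\phi$ and use (C2) with
\[
\beta=(J_1^{-1}\xi,\,0),\qquad\alpha=\big(J_1^{-1}\cD_\theta(\xi,u,\phi,w),\,0\big).
\]
Then $x=J\beta$ is the point of $\cK$ with first block $\xi$. The first block of $\dot x-J\alpha$ and the second block of $\alpha+\beta$ vanish, so their product is zero. With $G\xi=\hat G\beta$, what remains of (C2) is $\cQ_\theta(\xi,u,\phi,w)<0$. Moreover
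\[
x^\T P(\theta)x=\beta^\T\bar P(\theta)\beta=\xi^\T Q(\theta)^{-1}\xi .
\]
Together with (C3) and Lemma~\ref{lem:form}, this proves item~1 and the first part of item~2.

Let $Q_0$ be the leading block of $P_0^{-1}$. From \eqref{eq:P0} and $(J_1-\bar P_1)\bar P_1^{-1}(J_1-\bar P_1)^\T\succeq0$ we get
\begin{equation}\label{eq:Q0}
Q_0\preceq\He\{J_1\}-\bar P_1(\theta)\preceq Q(\theta).
\end{equation}
As $\xi^\T Q_0^{-1}\xi=\min_{x_f}x^\T P_0x$, item~2 follows.

For item~3, replace $Q$ by $(1+\epsilon)Q$ and keep $\bar G$. Condition \eqref{eq:incl} is preserved, and so is \eqref{eq:robust} for small $\epsilon>0$. The first term of $V_k$ is divided by $1+\epsilon$, and the second is $O(|x|^2/k)$. The claim follows from item~2.
\end{proof}

\begin{remark}\label{rem:static}
With $Z=0$, conditions \eqref{eq:incl} and \eqref{eq:robust} certify the static allocator $y_f=M_Wy_c$. So every pair $(\gamma,\mu)$ obtained from (C1)--(C3) is also valid for that allocator.
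\end{remark}

\begin{remark}
In the uncertain case we recover the ellipsoid defined by $P_0$ and the section by $\cK$ of the one defined by $P(\theta)$. This section covers the initial conditions with $x_f=0$ and $y_c=0$. We do not claim to recover the rest of the ellipsoid defined by $P(\theta)$.
\end{remark}

\subsection{Remarks on feasibility issues}

The conditions of Theorem~\ref{th:robust} reduce to finitely many LMIs by the standard polynomial relaxation on the simplex \cite{OP07}. Below, $\kappa$ and $\tau$ are multi-indices in $\{0,1,2,\dots\}^{n_\alpha}$, with entries summing to $d$ and $d+1$, respectively.

\begin{prop}\label{prop:finite}
Fix $K_c,Z,S,\gamma,\mu$. Functions $Q(\theta)$ and $\bar G(\theta)$ as in Theorem~\ref{th:robust} exist if and only if, for some $d\ge0$, there are pairs $(Q_\kappa,\bar G_\kappa)$ with $Q_\kappa\succ0$ that satisfy \eqref{eq:incl} and
\begin{equation}\label{eq:finite}
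\sum_{i:\,\tau_i>0}\frac{\tau_i}{d+1}\,\Phi_{e_i}\big(Q_{\tau-e_i},\,M_WCQ_{\tau-e_i},\,U,\,\bar G_{\tau-e_i}\big)\prec0\quad\text{for all }\tau .
\end{equation}
A constant lower bound on $Q$ is preserved in both directions.
\end{prop}

\begin{proof}
The Bernstein polynomials $b_\kappa=d!\,\theta^\kappa/\kappa!$ are nonnegative on $\Theta$, sum to one, and satisfy $\theta_ib_{\tau-e_i}=\tau_ib_\tau/(d+1)$. Put $(Q,\bar G)(\theta)=\sum_\kappa b_\kappa(Q_\kappa,\bar G_\kappa)$. The matrix in \eqref{eq:robust} is affine in $\theta$ and in $(Q,\bar G)$ separately. It is therefore the convex combination of the matrices in \eqref{eq:finite} with weights $b_\tau$. Condition \eqref{eq:incl} is convex, so sufficiency follows.

Conversely, take $(Q_\kappa,\bar G_\kappa)=(Q,\bar G)(\kappa/d)$. By uniform continuity, the difference between \eqref{eq:finite} and \eqref{eq:robust} at $\theta=\tau/(d+1)$ tends to zero as $d\to\infty$, uniformly in $\tau$. Since \eqref{eq:robust} holds with a uniform margin, \eqref{eq:finite} holds for large $d$. Both constructions preserve lower bounds on $Q$.
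\end{proof}

The case $d=0$ consists of one LMI \eqref{eq:finite} per vertex and covers time-varying $\theta$.

\begin{prop}
For any $R\succ0$, the hypotheses of Theorem~\ref{th:robust} hold for some $\gamma$ and $\mu$ if and only if $A_\theta=A+BM(\theta)M_WC$ is Hurwitz for every $\theta\in\Theta$.
\end{prop}

\begin{proof}
The first block of \eqref{eq:robust} is $\He\{A_\theta Q(\theta)\}$, which gives necessity. Conversely, let $Q(\theta)\succ0$ be the continuous solution of $\He\{A_\theta Q\}=-I-B_1R^{-1}B_1^\T$. Take $\bar G=-M_WCQ$, $K_c=0$, $Z=0$ and $S=sI$. By a Schur complement, the submatrix formed by the first three block rows and columns is negative definite if $\frac s2BM(\theta)M(\theta)^\T B^\T\prec I$. This holds on $\Theta$ for small $s>0$. It remains to take $\gamma$ and $\mu$ large.
\end{proof}

The feasibility criterion in \cite[Proposition~3]{AT24} asks that certain matrices be Hurwitz. As defined there, these matrices have $n_f$ zero rows, so that criterion does not apply to any system.

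\section{Optimization issues}\label{sec:optim}

In the nominal case, for weights $\rho_1,\rho_2,\rho_3\ge0$, the design is obtained from
\begin{equation}\label{eq:opt}
\min\ \rho_1\lambda+\rho_2\gamma+\rho_3\mu\quad\text{subject to \eqref{eq:incl}, \eqref{eq:main},}\quad
\begin{bmatrix}\lambda I&I\\I&Q\end{bmatrix}\succeq0,\quad\mu\le\sigma .
\end{equation}
By Theorem~\ref{th:lmi}, no admissible allocator has a quadratic certificate with a smaller cost. In the robust case, \eqref{eq:main} is replaced by \eqref{eq:finite}, and the constraints on $(Q,\bar G)$ are imposed on each $(Q_\kappa,\bar G_\kappa)$. When $B_w=0$, one may fix $\mu=1$ and drop $\mu\le\sigma$.

The problems of \cite{AT24} have the same cost and the constraint $P_0\preceq\lambda I$, which by \eqref{eq:Q0} implies $Q(\theta)\succeq\lambda^{-1}I$. By Propositions~\ref{prop:compare} and~\ref{prop:finite} and Theorem~\ref{th:lmi}, each of their feasible points gives one of ours with the same cost, for a large enough $d$ in the robust case.

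The nominal LMIs are also smaller. The satellite model of \cite{AT24} has $n_0=4$, two controller states, $m_a=8$, $n_f=6$ and $n_w=1$. The main LMI of \cite[Theorem~2]{AT24} then has order $37$, and that theorem has $321$ scalar unknowns. For Theorem~\ref{th:lmi} the numbers are $21$ and $68$.

The gain $k$ is chosen after the optimization and is not penalized in it. The thresholds $k^*$ and $k_0$ may be large, and rate limits and sampling are outside our model.

\section{Examples}\label{sec:ex}

The examples are solved by hand and depend on a parameter $0<\epsilon\le1/2$. The controllers are static, so $\xi=x_p$ and $E_c$ is absent.

\subsection{Example 1 - Perturbed system}

Consider
\[
\dot\xi=3\xi+u_1+u_2+w,\qquad y_c=-4\xi,
\]
with $M_n=[1\ \ 1]$, $N=[1\ \ {-1}]^\T$, $W=I$, $R=1$ and $\bar u=(\epsilon,1)$. The first actuator has little authority.

Take any solution of \cite[Theorem~2]{AT24}. By Remark~\ref{rem:static}, some function $\xi^2/Q$ certifies the static allocator $y_f=(-2\xi,-2\xi)$ with the same $\mu$. For $w=0$ that loop has an equilibrium at $\xi=\epsilon$, so $\mu^{-1}\le\epsilon^2/Q$. Evaluating $\cQ$ at $\phi=0$ and $w=\xi/Q$ gives $Q^{-2}-2Q^{-1}<0$, that is, $Q>1/2$. The certified disturbance energy thus satisfies
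\[
\sigma^{-1}\le\mu^{-1}<2\epsilon^2 .
\]

In Theorem~\ref{th:quad}, take $Q=1$, $\bar F=2$, $\bar G=[0\ \ 4]^\T$, $S=I/3$, $\gamma=100$ and $\mu=16$. Condition \eqref{eq:incl} holds, and $\hat u=(0,-4\xi)+\phi$. Using $2\xi\phi_j\le\xi^2/4+4\phi_j^2$,
\begin{align*}
\cQ&=2\xi(-\xi+\phi_1+\phi_2+w)-w^2-6|\phi|^2+|\hat u|^2/100\\
&\le-(\xi-w)^2-\xi^2/2-2|\phi|^2+(32\xi^2+2|\phi|^2)/100,
\end{align*}
which is negative definite. From rest, the gains $K_f=-k$ and $E_f=299k[1\ \ {-1}]$ with $k>k_0$ therefore tolerate $\sigma^{-1}=1/16$ for every $\epsilon$. The improvement exceeds the factor $1/(32\epsilon^2)$.

\subsection{Example 2 - Robust case}

In Example~1, let $B_w=0$ and $M=[\vartheta\ \ 1]$ with $\vartheta\in[3/4,1]$. Here $\cK=\{x_f=0\}$. For $\vartheta=1$, Proposition~\ref{prop:compare} and the same equilibrium show that an ellipsoid given by \cite[Theorem~3]{AT24} meets $\cK$ only within $|\xi|\le\epsilon$.

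In Theorem~\ref{th:robust}, take $Q=1$, $\bar G=[0\ \ 4]^\T$, $\mu=16$, $S=\diag(s,2)$ and $Z=[2-s\ \ 0]$. The first two block rows and columns of \eqref{eq:robust} form the matrix
\[
\begin{bmatrix}2-4\vartheta&2\vartheta+s&0\\2\vartheta+s&-4&2-s\\0&2-s&-4\end{bmatrix}.
\]
At $s=0$, the Schur complement of its negative definite lower block is $2-4\vartheta+4\vartheta^2/3$, which is at most $-1/4$ on $[3/4,1]$. So \eqref{eq:robust} holds for small $s>0$ and large $\gamma$. For every $\epsilon$ and large enough $k$, the certified region contains $\{|\xi|\le1/5,\ x_f=0\}$, even if $\vartheta$ varies arbitrarily in time.

\subsection{Example 3 - Beyond quadratic Lyapunov functions}

Let $\dot\xi=-\epsilon^4\xi+u_p$ in $\R^2$, with no disturbance, $y_c=-K\xi$, and
\[
K=\begin{bmatrix}1&0\\-\epsilon&2\end{bmatrix},\qquad
M_n=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\qquad W=\diag(1,1,\epsilon^{-2}).
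\]
We minimize $\gamma$ in the global case $\mu=0$, where $\bar G=0$, under the normalization $Q\succeq I$. We show that Theorem~\ref{th:lmi} gives $\gamma=5$, whereas every quadratic certificate of \eqref{eq:alloc}, for any gains, has $\gamma>1/(26\epsilon)$.

Put $\Sigma=M_nSM_n^\T$, $T=\Sigma-KQ$, $\xi=Qq$ and $\Sigma r=M_n\phi-K\xi$. Suppose that $M_nu=\Sigma r$, and that $u$ or $\phi$ lies in the range of $SM_n^\T$. Then $\phi^\T S^{-1}u=r^\T M_n\phi$, and so
\begin{equation}\label{eq:ex3}
\cQ=-2\epsilon^4q^\T Qq+2r^\T Tq-2r^\T\Sigma r+\gamma^{-1}|u|_W^2 .
\end{equation}

For the upper bound, take
\[
Q=2\begin{bmatrix}1&\epsilon\\\epsilon&1\end{bmatrix}\succeq I,\qquad S=2\diag(1-\epsilon,\,2-\epsilon-\epsilon^2,\,\epsilon).
\]
Then $T=0$ and $s_1,s_2\in[1,4]$. For $u=SM_n^\T r$,
\[
|u|_W^2=s_1^2r_1^2+s_2^2r_2^2+4(r_1+r_2)^2\le\sum_{j=1}^2(s_j^2+8)r_j^2\le9\,r^\T\Sigma r .
\]
With $\gamma=5$, \eqref{eq:ex3} is negative unless $q=r=0$. If $q=r=0$ and $\phi\ne0$, then $M_n\phi=0$, and $u=t\phi$ gives $\cQ<0$ for small $t>0$. The minimum \eqref{eq:min} is therefore negative definite, which proves \eqref{eq:main}.

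For the lower bound, Theorem~\ref{th:quad} lets us assume \eqref{eq:quad}. We evaluate $\cQ(\xi,\hat u,\phi)<0$ in three ways.
\begin{enumerate}
\item Taking $\xi=0$ gives $s_j\omega_j<2\gamma$. Hence $\Sigma_{12}=s_3<2\gamma\epsilon^2$ and $\Sigma_{ii}<5\gamma/2$.
\item Take $\phi=0$, and let $\xi$ be a unit eigenvector of $Q$ for the eigenvalue $\|Q\|$. Put $\eta=\xi^\T K\xi\ge3/4$. Since $M_n\hat u=-K\xi$ and $\|M_nW^{-1}M_n^\T\|\le3/2$, we have $|\hat u|_W^2\ge2\eta^2/3$. Thus $\|Q\|<3\gamma(\epsilon^4+\eta)/\eta^2<5\gamma$.
\item Given any $(q,r)$, take $\phi=SM_n^\T(r+\Sigma^{-1}KQq)$, so that \eqref{eq:ex3} applies. The choice $q=e_j$, $r=te_i$ gives $tT_{ij}<\epsilon^4Q_{jj}+t^2\Sigma_{ii}$ for all real $t$. Hence $T_{ij}^2<4\epsilon^4Q_{jj}\Sigma_{ii}$, and $|T_{ij}|<8\gamma\epsilon^2$.
\end{enumerate}
Finally, $T_{21}-2T_{12}=\epsilon Q_{11}-s_3$. Therefore $\epsilon\le\epsilon Q_{11}<26\gamma\epsilon^2$, as claimed.

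\section{Conclusion}\label{sec:concl}

For a known influence matrix, the gains \eqref{eq:gains} with large $k$ match every sector certificate of every admissible allocator, and the best quadratic certificate is found from reduced-order LMIs. For an uncertain influence matrix, our conditions are sufficient only, and they do at least as well as those of \cite{AT24} in the optimization problem posed there. In both cases the improvement can be arbitrarily large. The optimality statement is relative to Definition~\ref{def:cert}: it does not cover state-dependent multipliers, or conditions that use the derivative of the deadzone as in \cite{DHTZ09,PTZ22}. These extensions, exact conditions under uncertainty, and designs with a prescribed bound on $k$ are left for future work.

\end{document}
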